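# A SHORT PROOF OF VOLLE'S FORMULA FOR THE SUBDIFFERENTIAL OF A DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

Let $h$ and $k$ be proper lower semicontinuous convex functions on a locally convex space. Volle showed that if $k^*$ is finite and continuous and $h^*-k^*$ is convex, then the subdifferential of the deconvolution of $h$ and $k$ is the parallel star-difference of $\partial h$ and $\partial k$. We prove this formula, under the same hypotheses, by a one-line induction on Hahn–Banach separation. The proof needs no directional derivative, no max formula, no sum rule and no topological property of subdifferentials.

## 1. Preliminaries

Throughout, $X$ and $Y$ are real locally convex spaces, each identified with the topological dual of the other by a separating bilinear form $\langle\cdot,\cdot\rangle$. In inequalities between functions on $Y$, an element $u\in X$ stands for the linear form $\langle u,\cdot\rangle$. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions on $X$.

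For $f:X\to\overline{\mathbb R}$ put $\operatorname{dom}f=\{f<+\infty\}$ and
$$f^*(y)=\sup_{x\in X}\{\langle x,y\rangle-f(x)\},\qquad \partial f(x)=\{y\in Y: f(x+\cdot)-f(x)\geqslant\langle\cdot,y\rangle\},$$
with $\partial f(x)=\emptyset$ when $f(x)$ is infinite. The same notation serves on $Y$. By these definitions, $y\in\partial f(x)$ exactly when $f(x)$ and $f^*(y)$ are finite with sum $\langle x,y\rangle$.

Only two textbook theorems are used without proof.

*Separation* [**9**, Theorem 3.4(a)]. If $A$ and $B$ are disjoint nonempty convex sets in a real topological vector space and $A$ is open, then there are a continuous linear form $\ell$ and a real $\gamma$ with $\ell<\gamma$ on $A$ and $\ell\geqslant\gamma$ on $B$.

*Biconjugation* [**11**, Theorem 2.3.3]. If $f\in\Gamma_0(X)$, then $f^*\in\Gamma_0(Y)$ and $f^{**}=f$. Consequently
$$(\partial f)^{-1}=\partial f^*\qquad\text{for } f \text{ in }\Gamma_0(X)\text{ or }\Gamma_0(Y).\tag{1}$$

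The star-difference of two sets $A,B\subset X$ is
$$A\overset{*}{-}B=\{x\in X: x+B\subset A\}.$$
Its counterpart for functions $h,k\in\Gamma_0(X)$ is the deconvolution of Hiriart-Urruty and Mazure [**6**],
$$(h\boxminus k)(x)=\sup_{u\in\operatorname{dom}k}\{h(x+u)-k(u)\}.$$
We agree that $h^*-k^*=+\infty$ outside $\operatorname{dom}h^*$. Writing $h=h^{**}$ and exchanging two suprema then gives a formula of Hiriart-Urruty [**5**]:
$$(h\boxminus k)(x)=\sup_{y\in\operatorname{dom}h^*}\ \sup_{u\in\operatorname{dom}k}\{\langle x+u,y\rangle-h^*(y)-k(u)\}=(h^*-k^*)^*(x).\tag{2}$$

## 2. On the cancellation of a continuous convex term

In view of (1) and (2), the difficulty in Volle's formula is to recover $\partial g(y)$ from $\partial(g+\psi)(y)$ and $\partial\psi(y)$, where $g$ is convex and $\psi$ is convex, finite and continuous.

Volle [**10**, Lemma 2], extending an observation of Ellaia [**4**], does this by differentiating. He passes to a second subdifferential, defined through directional derivatives, and computes it with Moreau's max formula
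$$\psi'(y,d)=\sup\{\langle u,d\rangle: u\in\partial\psi(y)\}.\tag{3}$$
He then uses the agreement of the two subdifferentials on convex functions. Related formulas for nonconvex differences on normed spaces, under additional assumptions, appear in [**1**, **3**, **7**].

One can also combine two classical theorems: the Moreau–Rockafellar sum rule $\partial(g+\psi)(y)=\partial g(y)+\partial\psi(y)$, and the locally convex version of Rådström's cancellation law [**8**]. This route requires knowing as well that $\partial g(y)$ is closed and convex and that $\partial\psi(y)$ is nonempty and bounded.

Our argument borrows an idea from each of these two theorems. Inserting a linear form between a concave and a convex function is the usual step towards the sum rule, and repeating a relation $n$ times is Rådström's device. What we add is to do the repetition on inequalities between functions, so that only a real number has to be cancelled at the end.

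The insertion step is the classical sandwich form of the Hahn–Banach theorem. Since the sandwich theorem, the sum rule and (3) can be derived from one another (see [**2**]), we prove it directly from separation.

**Lemma 1.** *Let $p:Y\to\mathbb R$ be convex and continuous, and let $q:Y\to\mathbb R\cup\{-\infty\}$ be concave, with $q\leqslant p$ and $q(0)=p(0)=0$. Then $q\leqslant u\leqslant p$ for some $u\in X$.*

**Proof:** In $Y\times\mathbb R$, the open convex set $A=\{(v,r):r>p(v)\}$ does not meet the convex set $B=\{(w,s):s\leqslant q(w)\}$. So there are $u\in X$ and $\alpha,\gamma\in\mathbb R$ with
$$\langle u,v\rangle-\alpha r<\gamma\leqslant\langle u,w\rangle-\alpha s\qquad\text{for }(v,r)\in A,\ (w,s)\in B.$$
Taking $v=w=0$ and $s=0$ gives $-\alpha r<\gamma\leqslant0$ for all $r>0$. Hence $\alpha>0$ and $\gamma=0$, and we may rescale so that $\alpha=1$. The two inequalities now give $u\leqslant p$ and $q\leqslant u$. ∎

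The next statement is contained in [**10**, Lemma 2]. Its proof is the point of this note.

**Lemma 2.** *Let $g:Y\to\mathbb R\cup\{+\infty\}$ be convex, and let $\psi:Y\to\mathbb R$ be convex and continuous. Then, for every $y\in Y$,*
$$\partial g(y)=\partial(g+\psi)(y)\overset{*}{-}\partial\psi(y).$$

**Proof:** The inclusion $\subset$ comes from adding two subgradient inequalities.

Conversely, suppose that $x+\partial\psi(y)\subset\partial(g+\psi)(y)$. Put $p(v)=\psi(y+v)-\psi(y)$, so that $\partial\psi(y)=\{u\in X:u\leqslant p\}$. Lemma 1, applied to the concave minorant $v\mapsto-p(-v)$ of $p$, provides some $u_0\in\partial\psi(y)$. Then $x+u_0\in\partial(g+\psi)(y)$, so $g(y)$ is finite. The function
$$q(v)=\langle x,v\rangle+g(y)-g(y+v)$$
is concave and vanishes at $0$, and our assumption reads
$$u\leqslant p\ \Longrightarrow\ u+q\leqslant p\qquad(u\in X).\tag{4}$$

We claim that $u_0+nq\leqslant p$ for all integers $n\geqslant1$. For $n=1$ this is (4). If it holds for $n$, Lemma 1 gives $u\in X$ with $u_0+nq\leqslant u\leqslant p$, and then, by (4),
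$$u_0+(n+1)q\leqslant u+q\leqslant p.$$
Since $p$ is finite, the claim forces $q\leqslant0$, which means that $x\in\partial g(y)$. ∎

## 3. On the parallel star-difference formula

**Definition** (Volle [**10**]): For $h,k\in\Gamma_0(X)$, the *parallel star-difference* $\partial h\boxminus\partial k$ is the set-valued map from $X$ to $Y$ given by
$$y\in(\partial h\boxminus\partial k)(x)\iff x\in(\partial h)^{-1}(y)\overset{*}{-}(\partial k)^{-1}(y).$$

We first treat the upper estimate [**10**, Theorem 1], which needs neither lemma. It is stated in [**10**] with the further assumption that $k^*$ is finite and continuous at $y$. That assumption can be dropped.

**Theorem 1.** *Let $h,k\in\Gamma_0(X)$ and $g=h^*-k^*$. If $y\in\partial(h\boxminus k)(x)$ and $g(y)=g^{**}(y)$, then $y\in(\partial h\boxminus\partial k)(x)$.*

**Proof:** By (2) we have $y\in\partial g^*(x)$, so $g^*(x)$ and $g^{**}(y)=g(y)$ are finite with sum $\langle x,y\rangle$. In particular $h^*(y)$ and $k^*(y)$ are finite. For $u\in(\partial k)^{-1}(y)$, the definition of the deconvolution gives
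$$h(x+u)\leqslant g^*(x)+k(u)=\langle x+u,y\rangle-g(y)-k^*(y)=\langle x+u,y\rangle-h^*(y).$$
The reverse inequality holds by the definition of $h^*$. Hence $x+u\in(\partial h)^{-1}(y)$. ∎

We come to the main result, [**10**, Theorem 2]. Its proof does not depend on Theorem 1.

**Theorem 2** (Volle). *Let $h,k\in\Gamma_0(X)$. If $k^*$ is finite and continuous on $Y$ and $h^*-k^*$ is convex, then*
$$\partial(h\boxminus k)=\partial h\boxminus\partial k.$$

**Proof:** The convex function $g=h^*-k^*$ is proper and lower semicontinuous, because $h^*$ is so and $k^*$ is finite and continuous. Also $g+k^*=h^*$, and $h\boxminus k=g^*$ by (2). For every $y\in Y$, (1) and Lemma 2 therefore give
$$\big(\partial(h\boxminus k)\big)^{-1}(y)=\partial g(y)=\partial h^*(y)\overset{*}{-}\partial k^*(y)=(\partial h)^{-1}(y)\overset{*}{-}(\partial k)^{-1}(y).\tag{5}$$
This is the required identity. ∎

**Remark:** The same induction works under weaker assumptions. *Let $h,k\in\Gamma_0(X)$. If $g=h^*-k^*$ belongs to $\Gamma_0(Y)$ and $k^*$ is continuous at one point $z\in\operatorname{dom}h^*$, then* (5) *holds at every $y$ with $\partial k^*(y)\neq\emptyset$.*

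Indeed, Lemma 1 remains true for $p:Y\to\mathbb R\cup\{+\infty\}$ if $p$ is finite and continuous at one point $v_0$ where $q$ is finite. One separates $B$ from the interior of $A$, which is nonempty and hence dense in $A$. Then $\gamma=0$ as before, while the points $(v_0,p(v_0)+1)\in\operatorname{int}A$ and $(v_0,q(v_0))\in B$ give $\alpha>0$.

Since $g$ is proper, $\operatorname{dom}g=\operatorname{dom}h^*\subset\operatorname{dom}k^*$ and $g+k^*=h^*$. Now follow the proof of Lemma 2 with $\psi=k^*$. The element $u_0$ exists by assumption. Each $u_0+nq$ is finite at $v_0=z-y$, so the induction goes through. Finally, $p$ is finite wherever $q$ is, so again $q\leqslant0$.

**Example:** The Remark covers points at which the max formula (3) is false. Let $X=Y$ be a Hilbert space of dimension at least two, and let $I$ be the indicator function of its closed unit ball. Define $h,k\in\Gamma_0(X)$ by
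$$h^*=I+\|\cdot\|^2,\qquad k^*=I+\tfrac12\|\cdot\|^2.$$
Then $g=k^*$ and $h\boxminus k=k$, and the Remark applies with $z=0$. At a unit vector $y$, identity (5) reads
$$[1,+\infty[\,y\;=\;[2,+\infty[\,y\ \overset{*}{-}\ [1,+\infty[\,y.$$
Yet for $\psi=k^*$ and any nonzero $d$ orthogonal to $y$, the left side of (3) is $+\infty$ and the right side is $0$.
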